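# STORAGE AND ACCURACY OF ORDER-INVARIANT ESTIMATION IN GENERALIZED VARYING COEFFICIENT MODELS WITH UNKNOWN LINK AND VARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized varying-coefficient models with unknown link and variance functions can be fitted to large data sets by iterating one-dimensional smoothers, each of which reduces the sample to a short table of sums. We determine what it costs to dispense with the iteration. We assume a fixed number $d$ of covariates, a design density bounded above and below, bounded outcomes, functions of Hölder smoothness $s>1$, and a link with positive slope at the origin. Consider estimators that read the $n$ records once and do not depend on their order. For $k\le (n/\log n)^{1/(2s+1)}$, the number of bits necessary and sufficient for uniform accuracy of order $k^{-s}$ is, up to logarithmic factors, $k+k^{2s+1}\min(1,k^{d+1}/n)$. For $s=2$ and $d\ge4$, the univariate rate therefore requires storage nearly linear in $n$. This consequence also holds for order-dependent estimators under the worst ordering. The lower bounds hold for a known uniform design, and they hold for the variance function even if the link is known. When the design density is known, a second pass reduces the storage to $O(k\log n)$ bits.

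**Key words and phrases:** Generalized varying coefficient models, large-scale data, memory constraints, minimax lower bound, variance function.

## 1. Introduction

Varying-coefficient models let covariate effects change with an index variable while keeping every unknown function univariate; see Hastie and Tibshirani (1993) and Cai, Fan and Li (2000). Kuruwita, Kulasekera and Gallagher (2011) and Zhang, Li and Xia (2015) left the link unspecified. Lin et al. (2022) left the variance function unspecified as well. Their model, termed GVULV, is

$$
\mu=E(Y\mid \mathbf X,U)=g\{\mathbf X'\boldsymbol\beta(U)\},\qquad \operatorname{Var}(Y\mid \mathbf X,U)=V(\mu), \tag{1.1}
$$

where $\mathbf X\in\mathbb R^d$ and $\boldsymbol\beta$, $g$ and $V$ are unknown. For twice differentiable functions they obtain the univariate rate $n^{-2/5}$.

Their method is designed for large data sets. Each step is a one-dimensional smoother on a grid and needs only a short table of sums. Such a table can be accumulated in any order and combined across sites. However, the summands depend on the current estimates, so the records must be kept and read again at each iteration. The natural improvement would be a single table, of comparable size, that replaces the records permanently. Binning achieves this for univariate smoothing (Fan and Marron (1994)), and polynomial moments achieve it approximately for generalized linear models with a known link (Huggins, Adams and Broderick (2017)). We determine how large such a table must be for (1.1).

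Two lines of work are closest. Quan and Lin (2022) show that $(n/\log n)^{1/(2s+1)}$ memory units are necessary and sufficient for rate-optimal univariate regression in one pass; see also Zhang and Simon (2023). This corresponds to the first term of (1.2) below. Shamir (2014), Braverman et al. (2016) and Dagan and Shamir (2018) study the detection of one among many weak signals. For $N$ uncorrelated perturbations of a size $\varepsilon$ that is polynomially small in $N$, Dagan and Shamir show that memory times sample size times the number of passes is at least $N/\varepsilon^2$, up to logarithms. Berg, Ordentlich and Shayevitz (2023) survey related results. Those bounds hold for streams in random order. With a known design, our problem is easy in random order (Remark 2), so the obstruction here is a different one.

We work with bounded outcomes, a design density bounded above and below, Hölder smoothness $s>1$, and a link with positive slope at the origin. For order-invariant one-pass estimators and $k\le(n/\log n)^{1/(2s+1)}$, we show that uniform accuracy of order $k^{-s}$ costs

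$$
M(k)=k+k^{2s+1}\min\left(1,\frac{k^{d+1}}{n}\right) \tag{1.2}
$$

bits, up to logarithmic factors. At the univariate rate, this is the size of a $(d+1)$-dimensional histogram or of the whole data set, whichever is smaller. The same amount is needed at that rate by any one-pass estimator that must work for every ordering of the records. In contrast, two passes need only one-dimensional storage when the design density is known.

The lower bound rests on a splitting argument. A constant fraction of the sample can be regarded as drawn from a distribution under which the outcome is independent of the covariates. An infinitesimal change in $g$ or $V$ can be assigned entirely to this fraction. An order-invariant estimator behaves as though it had read that fraction first, when it knew nothing about $\boldsymbol\beta$. It must therefore divide its storage among all possible indices, however easy $\boldsymbol\beta$ is to estimate from the full sample.

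Section 2 defines the computational model and the estimators, and Section 3 states the results. Section 4 works out the twice differentiable case, and Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2. Estimation of the GVULV Model from Summaries

### 2.1. Model formulation

Write $\mathbf W=(\mathbf X,U)\in\mathcal W=[-1,1]^d\times[0,1]$ and $Z=\mathbf X'\boldsymbol\beta(U)$. We fix the scale by $\beta_1(0)=1$. The records $D_i=(\mathbf W_i,Y_i,T_i)$, $i=1,\dots,n$, are independent and identically distributed. The label $T_i$ is uniform on $\{1,\dots,6\}$, is independent of $(\mathbf W_i,Y_i)$, and splits the sample into folds.

A *one-pass estimator with $B$ bits* has a fixed initial state $S_0$ and computes

$$
S_i=F_i(S_{i-1},D_i)\in\{0,1\}^B,\qquad i=1,\dots,n.
$$

Its output is a function of $S_n$. All maps are measurable, may depend on $n$, and are otherwise arbitrary. Only the state carried between records is charged. A second pass starts from the final state of the first.

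The estimator is *order-invariant* if its output is a symmetric function of the records, as in Feldman et al. (2010). Every function of a table of rounded sums $\sum_i\Phi(D_i)$ is of this kind, whatever the map $\Phi$.

With $I=[-1/2,1/2]$, the errors are

$$
e_\beta=\sup_{u}\|\hat{\boldsymbol\beta}(u)-\boldsymbol\beta(u)\|,\qquad e_g=\sup_{I}|\hat g-g|,\qquad e_V=\sup_{g(I)}|\hat V-V|.
$$

The constants $s$ and $L$ are those of Conditions (A1)–(A3) in Section 3. Positive constants $c,C,C_0,C_1$ depend only on $(s,d,L)$, and $c,C$ may change from line to line. Put

$$
r=\lceil s\rceil-1,\qquad q=r(r+1),\qquad k_n=(n/\log n)^{1/(2s+1)}.
$$

Fix an integer $1\le k\le k_n$ and let $\delta=k^{-s}$. Following Lin et al. (2022), we estimate $V$ through the squared outcomes. Thus we set $g_1=g$ and $g_2=V\circ g+g^2$, so that $\mu_l:=E(Y^l\mid\mathbf W)=g_l(Z)$.

### 2.2. The stored table

Let $\rho=1/(20dL^2)$ and define $a\in(0,\rho]$ by

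$$
a^d=\rho^d\,k^{2s+1}(\log n)/n. \tag{2.1}
$$

We use only the records that fall in the tubes

$$
\mathcal T_*=[-1,1]\times[0,a]^{d-1}\times[0,a],\qquad \mathcal T_j=(\rho\mathbf e_j+[0,a]^d)\times[0,1],\quad j=0,\dots,d.
$$

Here $\mathbf e_0=0$, and $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors.

Each tube is partitioned into cells. The partitions are *adapted to* $\boldsymbol\beta$ if $u$ and $\mathbf x'\boldsymbol\beta(u)$ each vary by at most $C_0/k$ on every cell. In one pass we intersect the tubes with the cubic grid of mesh $1/k$. For $C_0\ge2dL$, these partitions are adapted to every $\boldsymbol\beta$ under consideration.

For each fold and nonempty cell, we store the sums of $Y_i^l\,m(\mathbf W_i)$ for $l=0,1,2$ and all monomials $m$ of degree at most $2q$. Each summand is first rounded to a multiple of $1/n$. We also store the fold sizes. If the number of nonempty cells exceeds $CM(k)\log n$, the estimator enters an absorbing state and outputs zero.

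### 2.3. Estimation of $g(\cdot)$, $\boldsymbol\beta(\cdot)$ and $V(\cdot)$ from the table

Let $\mathcal A$ be a union of cells of one tube. Consider the functions that, on each cell, are polynomials of degree at most $q$ with coefficients in $[-C_1,C_1]$, where $C_1$ is sufficiently large. For a function $h$, let $\bar h$ be a nearest such function in $L_2(\mathcal A)$. To *fit $Y^l$ on $\mathcal A$ over a finite family $\mathcal F$*, using a fold of size $n'$, we minimize

$$
\frac1{n'}\sum_{i\text{ in the fold},\ \mathbf W_i\in\mathcal A}\{\bar h(\mathbf W_i)^2-2Y_i^l\,\bar h(\mathbf W_i)\}+\int_{\mathcal A}(h-\bar h)^2 \tag{2.2}
$$

over $h\in\mathcal F$. The first term is evaluated from the table, with error at most $C/n$.

The *hull* of a subset of a tube is the union of the cells that meet it. A *grid polynomial* has coefficients in $[-C_1,C_1]\cap n^{-1}\mathbb Z$. Steps 1–3 use three different folds.

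- **Step 1.** Consider all pairs of a link and coefficients that satisfy (A2) and (A3) and to which the partitions are adapted. Take a minimal $\delta$-net of this set in the supremum norm, with links restricted to $[-dL,dL]$. Fit $Y$ on $\mathcal T_*$ over the corresponding mean functions. Call the result $\tilde g(\tilde Z)$, where $\tilde Z=\mathbf x'\tilde{\boldsymbol\beta}(u)$.

- **Step 2.** Divide $[-3/4,3/4]$ into $k$ equal intervals $J$. For $l=1,2$, fit $Y^l$ on the hull of $\mathcal T_*\cap\{\tilde Z\in J\}$ over the functions $p(\tilde Z)$, where $p$ is a grid polynomial of degree at most $r$. Let $\hat G_l$ equal the selected polynomial on $J$.

- **Step 3.** Divide $[0,1]$ into $k$ equal intervals $J$. Fit $Y$ on the hull of $\mathcal T_j\cap\{u\in J\}$ over the functions $\hat G_1\{p(\mathbf x,u)\}$. Here $p$ is a grid polynomial of degree at most $r+1$, with $|p|\le1/(4L)$ on that hull. For the selected $\hat p$ and $u\in J$, put $\hat\zeta_j(u)=\hat p(\rho\mathbf e_j,u)$.

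- **Step 4.** With $\hat\lambda=\{\hat\zeta_1(0)-\hat\zeta_0(0)\}/\rho$, set
$$
\hat\beta_j(u)=\frac{\hat\zeta_j(u)-\hat\zeta_0(0)}{\rho\hat\lambda},\qquad \hat g_l(z)=\hat G_l\{\hat\zeta_0(0)+\hat\lambda z\},\qquad \hat V(\omega)=\hat g_2(\hat z_\omega)-\omega^2 .
$$
Here $\hat g=\hat g_1$, and $\hat z_\omega\in I$ minimizes $|\hat g(z)-\omega|$ to within $\delta$.

The output is zero if a step is undefined, or if $k$ is below a sufficiently large constant.

### 2.4. A second pass

If the design density $f$ is unknown, the first pass applies the above method with $\lceil k^{1/s}\rceil$ in place of $k$. This gives a pilot $\check{\boldsymbol\beta}$, whose coordinates we truncate to $[-L,L]$. The second pass applies the method with $k$ to the other three folds. Its cells are defined by the values of $\lfloor k\mathbf x'\check{\boldsymbol\beta}(u)\rfloor$ and $\lfloor ku\rfloor$.

If $f$ is known, let $\Gamma=dL^2$ and let $\mathcal B$ be the ball of radius $\Gamma^{-2}$ about the origin. By rotational symmetry,

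$$
\mathbf m(t,u):=\int_{\mathcal B}\mathbf x\,g\{t\mathbf x'\boldsymbol\beta(u)\}\,d\mathbf x=\varphi(t\|\boldsymbol\beta(u)\|)\frac{\boldsymbol\beta(u)}{\|\boldsymbol\beta(u)\|},\qquad \varphi(v)=\int_{\mathcal B}x_1g(vx_1)\,d\mathbf x . \tag{2.3}
$$

Recovering a direction from such a moment goes back to Brillinger (1983) and Li and Duan (1989). The first pass estimates the two curves $\mathbf m(1,\cdot)$ and $\mathbf m(\cdot,0)$, which determine the length of $\boldsymbol\beta(u)$ as well. The second pass regresses $Y$ and $Y^2$ on the estimated index. Section S5 gives the details.

## 3. Large-Sample Properties

Fix $d\ge1$, $s>1$ and a sufficiently large $L\ge L_0(s,d)$. The Hölder norm of a function is the maximum of the supremum norms of its derivatives of orders $0,\dots,r$ and the $(s-r)$-Hölder constant of its $r$th derivative. Let $\mathcal P$ consist of the distributions that satisfy (1.1) and the following conditions.

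(A1) $0\le Y\le1$, and $\mathbf W$ has a density $f$ on $\mathcal W$ with $1/L\le f\le L$.

(A2) The functions $\beta_j:[0,1]\to\mathbb R$, $g:\mathbb R\to[0,1]$ and $V:[0,1]\to\mathbb R$ have Hölder norm at most $L$.

(A3) $\beta_1(0)=1$, $\beta_1\ge1/L$, and $\dot g\ge1/L$ on $[-1/L,1/L]$.

Condition (A1) covers binary outcomes, such as the loan data of Lin et al. (2022). Their smoothness assumption corresponds to $s=2$. Condition (A3) keeps the index well identified and allows nonmonotone links.

Let $\mathcal P_g\subset\mathcal P$ be the submodel with uniform design, binary outcome and strictly increasing link. Let $\mathcal P_V\subset\mathcal P$ be the submodel with uniform design, logistic link and $Y\in\{0,1/2,1\}$. The theorems hold for all sufficiently large $n$, uniformly over integers $1\le k\le k_n$.

**Theorem 1.** *Every order-invariant one-pass estimator with $B\le cM(k)/\log n$ bits satisfies*

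$$
\sup_{P\in\mathcal P_g}P(e_g\ge ck^{-s})\ge\frac14,\qquad \sup_{P\in\mathcal P_V}P(e_V\ge ck^{-s})\ge\frac14 . \tag{3.1}
$$

**Theorem 2.** *The one-pass estimator of Sections 2.2 and 2.3 is order-invariant, uses at most $CM(k)\log^2n$ bits, and satisfies*

$$
\inf_{P\in\mathcal P}P(e_\beta+e_g+e_V\le Ck^{-s})\ge1-\frac1n . \tag{3.2}
$$

The function $M(k)$ has three regimes. The term $k$ is the cost of writing down the answer. The term $k^{2s+1}$ is the size of a subsample that gives accuracy $k^{-s}$. The term $k^{2s+d+2}/n$ is the number of grid cells in a region that holds such a subsample. Solving $M(k)=n^b$ subject to $k\le k_n$ gives the best accuracy at every storage level.

**Corollary 1.** *Fix $b>0$. Let $\varepsilon_n$ be the infimum of the $\varepsilon$ for which some order-invariant one-pass estimator with at most $n^b$ bits has $P(e_\beta+e_g+e_V\le\varepsilon)\ge4/5$ for all $P\in\mathcal P$. Then*

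$$
\frac{\log(1/\varepsilon_n)}{\log n}\to s\,\min\left[\frac1{2s+1},\ b,\ \max\left\{\frac b{2s+1},\frac{1+b}{2s+d+2}\right\}\right].
$$

The univariate exponent $s/(2s+1)$ of Stone (1982) is thus reached if and only if $b\ge\min\{1,(d+1)/(2s+1)\}$. This threshold persists without order invariance, provided the estimator must work for every ordering.

**Theorem 3.** *Let $\kappa=n/k^{2s+1}$. For every one-pass estimator with*

$$
B\le c\,\min\left(\frac{k^{d+1}}{\kappa},\ \frac{n}{\kappa^3\log n}\right),
$$

*the bounds (3.1) hold when the suprema also range over randomized rules for ordering the observed sample.*

For $k\asymp k_n$ we have $\kappa\asymp\log n$, so Theorem 3 matches Theorem 2 up to logarithmic factors.

**Theorem 4.** *(a) If $f$ is known, one order-invariant pass with $Ck\log n$ bits gives $e_\beta\le Ck^{-s}$ with probability at least $1-1/n$. Two such passes give (3.2). Both statements are uniform over the members of $\mathcal P$ with design density $f$.*

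*(b) If $f$ is unknown, two order-invariant passes give (3.2) with*

$$
C\{k^2+M(\lceil k^{1/s}\rceil)\}\log^2n=O(k^{2+1/s}\log^2n)
$$

*bits.*

At least $k$ bits are needed for accuracy $ck^{-s}$ with any number of passes (Section S2). The two-pass bound in (a) is therefore optimal up to a factor $\log n$. Part (a) also shows that, for a known design, the cost in Theorem 1 is due to the link and variance functions, since the coefficients are cheap.

**Remark 1.** If the final state is itself order-invariant, as for a table of sums, Theorem 1 remains true when $\boldsymbol\beta$ is disclosed after the pass. The test used in the proof may depend on $\boldsymbol\beta$.

**Remark 2.** The two passes in Theorem 4 use disjoint folds. If the records arrive in random order, the passes can be run on the two halves of a single stream. Some requirement on the order is therefore necessary in Theorems 1 and 3.

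## 4. An Example

Table 1 evaluates the results for $s=2$. With five covariates, as in the application of Lin et al. (2022), an order-invariant pass needs $n^{1-o(1)}$ bits to reach the rate $n^{-2/5+o(1)}$. If it has only the storage of a one-dimensional smoother, its best rate is $n^{-12/55+o(1)}$.

**Table 1.** Exponents of $n$ for order-invariant estimators with $s=2$, ignoring logarithms. The first three rows give the storage for accuracy $n^{-2/5}$. The second row is an upper bound, and the other rows are exact.

| $d$ | 1 | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|---|
| One pass | 2/5 | 3/5 | 4/5 | 1 | 1 | 1 |
| Two passes, $f$ unknown | 2/5 | 2/5 | 2/5 | 2/5 | 2/5 | 1/2 |
| Two passes, $f$ known | 1/5 | 1/5 | 1/5 | 1/5 | 1/5 | 1/5 |
| Error of one pass with $n^{1/5}$ bits | −12/35 | −3/10 | −4/15 | −6/25 | −12/55 | −4/25 |

## 5. Discussion

Lin et al. (2022) replace two-dimensional kernels by iterated one-dimensional smoothers. Under (A1)–(A3), an order-invariant method cannot keep both the one-dimensional storage and the univariate rate without reading the data again. With a known design, one further reading suffices.

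The storage bounds in Theorems 1 and 2 differ by a factor $\log^3n$. We have not shown that Theorem 3 is sharp at all coarser accuracies, or that Theorem 4(b) is sharp. Step 1 is an exhaustive search, so Theorems 2 and 4(b) concern storage and give no useful bound on running time. We have also not determined the storage needed to estimate linear functionals efficiently.

## Supplementary Material

### S1. The least favorable submodels

Fix a smooth function $\phi$ supported in $[-1/16,1/16]$, with $\phi(0)=1=\max|\phi|$, that is the $d$th derivative of a smooth compactly supported function. Let $\nu=(\boldsymbol\theta,z)$ be uniform on $[-1/(16d),1/(16d)]^d\times[1/4,1/2]$, and write $E_\nu$ for the average over $\nu$. For a small constant $\epsilon\le1/4$, put

$$
\boldsymbol\beta_\theta(u)=(1+\theta_1u,\theta_2,\dots,\theta_d)',\qquad Z_\theta=\mathbf x'\boldsymbol\beta_\theta(u),\qquad \psi_\nu(\mathbf w)=\epsilon k^{-s}\phi\{k(Z_\theta-z)\}.
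$$

Let $g_0$ be the logistic function. Because $|Z_\theta-x_1|\le1/16$, we have $\mu_0:=g_0(Z_\theta)\in[1/4,3/4]$. Also, $\psi_\nu$ vanishes unless $x_1\ge1/8$.

Let $\mathbf W$ be uniform. For $t\in[0,1]$, let $P_{\nu,t}$ have conditional probabilities

$$
p_t(y\mid\mathbf w)=p_0(y\mid\mathbf w)+t\,Q(y)\sigma(y)\psi_\nu(\mathbf w),
$$

with the following ingredients.

| Submodel | Values of $Y$ | $Q$ | $\sigma$ | $p_0$ |
|---|---|---|---|---|
| $\mathcal P_g$ | $0,1$ | $(1/2,1/2)$ | $(-1,1)$ | $(1-\mu_0,\ \mu_0)$ |
| $\mathcal P_V$ | $0,1/2,1$ | $(1/4,1/2,1/4)$ | $(1,-1,1)$ | $(7/8-\mu_0,\ 1/4,\ \mu_0-1/8)$ |

In the first row the mean is $\mu_0+t\psi_\nu/2$. In the second row the mean is $\mu_0$ and the variance is $\mu_0(1-\mu_0)-1/16+t\psi_\nu/8$. The perturbations of $g$ and $V$ have Hölder norm at most $C\epsilon$. Hence, for small $\epsilon$, these distributions lie in the stated submodels.

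In both rows $p_0\ge Q/2$, so $p_t\ge Q/4$. For every $t_0,t\in[0,1]$ we therefore have

$$
p_t=\frac14\,Q\{1+4(t-t_0)\sigma\psi_\nu\}+\frac34\,R,\qquad R=\frac{4p_{t_0}-Q}{3}. \tag{S.1}
$$

Both components are conditional probability distributions, and $R$ does not depend on $t$.

The target, $g(z)$ or $V\{g_0(z)\}$, increases by at least $\epsilon k^{-s}/8$ as $t$ goes from 0 to 1. Let $h_\nu$ indicate that its estimate exceeds the midpoint of these two values. Let $H_\nu(t)$ be the expectation of $h_\nu$ when the sample comes from $P_{\nu,t}$. The two error probabilities of this test sum to $H_\nu(0)+1-H_\nu(1)$. Thus (3.1), with $c\le\epsilon/16$, follows from

$$
E_\nu|H_\nu(1)-H_\nu(0)|\le1/2. \tag{S.2}
$$

Let $\mathbb Q$ be the law of a record in which $\mathbf W$ is uniform and $Y\sim Q$ is independent of $\mathbf W$. It does not depend on $\nu$. Under $\mathbb Q$, the variables $\sigma_i=\sigma(Y_i)$ are independent fair signs.

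The next lemma combines a bound on the information in a quantized sample, of the type used by Barnes, Han and Özgür (2020), with the Fourier slice calculation for the Radon transform (Natterer (1986)).

**Lemma 1.** *Let $S$ be a function of $m\le n$ independent records from $\mathbb Q$. Suppose that $S$ takes at most $2^B$ values and does not depend on $\nu$. Put*

$$
\mathcal J_m(\nu)=E_{\mathbb Q}\Big[E_{\mathbb Q}\Big\{\sum_{i=1}^m\sigma_i\psi_\nu(\mathbf W_i)\,\Big|\,S\Big\}^2\Big].
$$

*Then $E_\nu\mathcal J_m(\nu)\le C\epsilon^2k^{-2s-1}B(\log n+mk^{-d-1})$.*

*Proof.* Let $\pi_i=E(\sigma_i\mid S,\mathbf W_1,\dots,\mathbf W_m)$, and condition on the $\mathbf W_i$. Since the signs are independent, their mutual informations with $S$ sum to at most $B\log2$. By Pinsker's inequality, the $i$th of these is at least $E\pi_i^2/2$. Hence

$$
E\Big(\sum_i\pi_i^2\,\Big|\,\mathbf W_1,\dots,\mathbf W_m\Big)\le2B. \tag{S.3}
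$$

By Jensen's inequality, $\mathcal J_m(\nu)\le E\{\sum_i\pi_i\psi_\nu(\mathbf W_i)\}^2$. From here on, sums are restricted to indices with $X_{i1}\ge1/8$.

Put $\boldsymbol\xi_i=(X_{i1},U_iX_{i1},X_{i2},\dots,X_{id})'$, so that $Z_\theta(\mathbf W_i)=(1,\boldsymbol\theta')\boldsymbol\xi_i$. For $\boldsymbol\eta\in\mathbb R^{d+1}$, let $A(\boldsymbol\eta)=\sum_i\pi_i\exp(\mathrm ik\boldsymbol\eta'\boldsymbol\xi_i)$. With $\phi^*$ the Fourier transform of $\phi$, Plancherel's identity gives

$$
\int_{\mathbb R}\Big[\sum_i\pi_i\phi\{k(Z_\theta(\mathbf W_i)-z)\}\Big]^2dz=\frac1{2\pi k}\int_{\mathbb R}|\phi^*(\tau)|^2|A(\tau,\tau\boldsymbol\theta)|^2\,d\tau .
$$

Integrate over $\boldsymbol\theta$ and substitute $\boldsymbol\eta=(\tau,\tau\boldsymbol\theta)$, whose Jacobian is $|\tau|^d$. The function $\phi^*$ decays rapidly and vanishes to order $d$ at zero. Since $|\eta_j|\le|\tau|$ for every $j$,

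$$
|\phi^*(\tau)|^2|\tau|^{-d}\le C(1+\tau^2)^{-d-1}\le C\prod_{j=0}^d(1+\eta_j^2)^{-1}.
$$

Extend the integral to $\mathbb R^{d+1}$ and use $\int e^{\mathrm i\eta v}(1+\eta^2)^{-1}d\eta=\pi e^{-|v|}$. This gives

$$
E_\nu\Big\{\sum_i\pi_i\psi_\nu(\mathbf W_i)\Big\}^2\le\frac{C\epsilon^2}{k^{2s+1}}\sum_{i,j}\pi_i\pi_je^{-k\|\boldsymbol\xi_i-\boldsymbol\xi_j\|_1}\le\frac{C\epsilon^2}{k^{2s+1}}N^*\sum_i\pi_i^2 . \tag{S.4}
$$

Here $N^*$ is the largest number of the retained $\boldsymbol\xi_i$ in one cube of the grid of mesh $1/k$. The last step bounds the norm of a symmetric matrix by its largest row sum.

On $\{x_1\ge1/8\}$, the map $\mathbf w\mapsto\boldsymbol\xi$ is injective with Jacobian at least $1/8$ in absolute value. Each of the at most $Ck^{d+1}$ relevant cubes therefore has probability at most $Ck^{-d-1}$. The binomial moment generating function gives

$$
EN^*\le\log Ee^{N^*}\le\log(Ck^{d+1})+Cmk^{-d-1}.
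$$

Since $N^*$ depends only on the $\mathbf W_i$, (S.3) and (S.4) prove the lemma. ∎

### S2. Proof of Theorem 1

Suppose first that $B<k$. Take $\boldsymbol\theta=0$ and replace $t\psi_\nu$ by the sum of any subset of the bumps centered at $z=j/(2k)$, $j=1,\dots,k$. Their supports are disjoint. This gives $2^k$ members of the submodel whose target functions are separated by at least $\epsilon k^{-s}/8$. There are fewer than $2^k$ possible outputs, so one target is always missed by at least $\epsilon k^{-s}/16$. This argument applies to any number of passes.

Suppose now that $k\le B\le cM(k)/\log n$. Then $k\le M(k)/2$, and hence

$$
k^{-2s-1}B(\log n+nk^{-d-1})\le4c. \tag{S.5}
$$

Fix $t_0$ and generate the sample from the mixture (S.1). The number $m$ of records from the first component is binomial with parameters $(n,1/4)$. By order invariance, we may feed these records to the estimator first.

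Let $\tilde h_m(S_m)\in[0,1]$ be the expectation of $h_\nu$ given $m$ and the state $S_m$. The remaining records come from $R$, so the function $\tilde h_m$ does not depend on $t$. Thus

$$
H_\nu(t)=E_mE_{\mathbb Q}\Big[\tilde h_m(S_m)\prod_{i=1}^m\{1+4(t-t_0)\sigma_i\psi_\nu(\mathbf W_i)\}\Big].
$$

Differentiating at $t=t_0$ and conditioning on $S_m$ gives

$$
|\dot H_\nu(t_0)|\le4E_m\mathcal J_m(\nu)^{1/2},
$$

where $\mathcal J_m$ is defined with $S=S_m$. The map from the first $m$ records to $S_m$ depends on neither $\nu$ nor $t_0$. We may therefore integrate over $t_0\in[0,1]$ and average over $\nu$. Lemma 1, Jensen's inequality and (S.5) give

$$
E_\nu|H_\nu(1)-H_\nu(0)|\le C\epsilon\sqrt c .
$$

For small $c$, this is (S.2). ∎

### S3. Proof of Theorem 2

*Storage.* Each tube meets at most $Ck(1+ak)^d\le C(k+k^{d+1}a^d)$ grid cells. By (2.1) and Bernstein's inequality, the tubes contain at most $Ck^{2s+1}\log n$ records with probability at least $1-n^{-3}$. On this event, at most $CM(k)\log n$ cells are nonempty. Each needs $C\log n$ bits, including its label.

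The number of nonempty cells never decreases during the pass. Hence neither the final table nor entry into the absorbing state depends on the order.

*Accuracy.* We prove (3.2) for any partitions adapted to the true $\boldsymbol\beta$, as Theorem 4(b) will require. We may assume that $k$ exceeds a large constant, since otherwise the zero output suffices. Condition on the labels $T_i$. With probability at least $1-6e^{-cn}$, every fold has at least $n/7$ records.

**Lemma 2.** *If $\mathcal A$ and $\mathcal F$ are independent of the fold used, then with probability at least $1-n^{-3}$ the fit $\hat h$ satisfies*

$$
\int_{\mathcal A}(\hat h-\mu_l)^2\le C\Big\{\min_{h\in\mathcal F}\int_{\mathcal A}(h-\mu_l)^2+|\mathcal A|\delta^2+\frac{\log(n|\mathcal F|)}n\Big\}.
$$

*Proof.* Both $g_1$ and $g_2$ have Hölder norm at most $C$. On each cell, compose the Taylor polynomials of degree $r$ of $g_l$ and $\boldsymbol\beta$. By adaptedness, the result is within $C\delta$ of $\mu_l$. It has degree at most $q$ and bounded coefficients. Hence, in $L_2(\mathcal A)$,

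$$
\|h-\bar h\|\le\|h-\mu_l\|+C\delta|\mathcal A|^{1/2}. \tag{S.6}
$$

Up to a term free of $h$, the first part of (2.2) is the sample average of

$$
1_{\mathcal A}(\mathbf W)\,(\bar h-\mu_l)(\bar h+\mu_l-2Y^l).
$$

This variable is bounded. It has mean $\mathcal E(h)=\int_{\mathcal A}(\bar h-\mu_l)^2f$ and variance at most $C\mathcal E(h)$. By Bernstein's inequality and a union bound, with the stated probability every such average is within $\mathcal E(h)/2+C\log(n|\mathcal F|)/n$ of its mean. Let $\bar{\hat h}$ be the approximation of $\hat h$. Absorbing the rounding error, we obtain for every $h\in\mathcal F$

$$
\tfrac12\mathcal E(\hat h)+\|\hat h-\bar{\hat h}\|^2\le\tfrac32\mathcal E(h)+\|h-\bar h\|^2+C\log(n|\mathcal F|)/n .
$$

Condition (A1), (S.6) and the triangle inequality complete the proof. ∎

We use the lemma $O(k)$ times and work on the event that all its conclusions hold. The total failure probability is at most $1/(2n)$ for large $n$. By (2.1),

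$$
(\log n)/n=\rho^{-d}a^d\delta^2/k. \tag{S.7}
$$

Put $\gamma=dL\rho=1/(20L)$. For any coefficients that satisfy (A2) and (A3), we have $|Z-x_1|\le\gamma$ and $|\beta_1-1|\le\gamma$ on $\mathcal T_*$. On each $\mathcal T_j$ we have $|Z|\le2\gamma$.

*Step 1.* A Hölder ball of order $s$ on a bounded interval has $\delta$-entropy at most $C\delta^{-1/s}$ in the supremum norm (van der Vaart and Wellner (1996), Theorem 2.7.1). Thus $\log|\mathcal F|\le Ck$. Some member of $\mathcal F$ is uniformly within $C\delta$ of $\mu_1$.

Index the lines of $\mathcal T_*$ parallel to the $x_1$-axis by $\mathbf v=(x_2,\dots,x_d,u)\in[0,a]^d$, and let

$$
e(\mathbf v)^2=\int_{-1}^1\{\tilde g(\tilde Z)-g(Z)\}^2dx_1 .
$$

Lemma 2 and (S.7) give $\int e(\mathbf v)^2d\mathbf v\le Ca^d\delta^2$.

On each line, $Z=\alpha_{\mathbf v}(\tilde Z)$ for an affine map $\alpha_{\mathbf v}$. Its slope lies in $[1/2,2]$, and $|\alpha_{\mathbf v}(t)-t|\le2\gamma$ for $|t|\le1-\gamma$. Choose $\mathbf v_0$ with $e(\mathbf v_0)\le C\delta$, and write $\alpha=\alpha_{\mathbf v_0}$. For $|t|\le\gamma$, (A3) gives

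$$
|\alpha_{\mathbf v}(t)-\alpha(t)|\le L|g\{\alpha_{\mathbf v}(t)\}-\tilde g(t)|+L|\tilde g(t)-g\{\alpha(t)\}| .
$$

The $L_2[-\gamma,\gamma]$ norm of the right side is at most $C\{e(\mathbf v)+e(\mathbf v_0)\}$. All norms on affine functions are equivalent, so

$$
\int_{[0,a]^d}\sup_{|t|\le2}|\alpha_{\mathbf v}(t)-\alpha(t)|^2\,d\mathbf v\le Ca^d\delta^2. \tag{S.8}
$$

*Step 2.* Let $G_l=g_l\circ\alpha$, and let $\mathcal A$ be the hull used for $J$. The partition is adapted to $\tilde{\boldsymbol\beta}$, so $\tilde Z$ is within $C_0/k$ of $J$ on $\mathcal A$. Each line therefore meets $\mathcal A$ in a set of length at most $C/k$. By (S.8),

$$
\int_{\mathcal A}\{\mu_l-G_l(\tilde Z)\}^2\le Ca^d\delta^2/k. \tag{S.9}
$$

Let $p^*$ be the Taylor polynomial of $G_l$ at a point of $J$, rounded to a grid polynomial. Since $1/n\le\delta$, we have $|p^*(\tilde Z)-G_l(\tilde Z)|\le C\delta$ on $\mathcal A$. Also, $\log|\mathcal F|\le C\log n$. Lemma 2, (S.7) and (S.9) give

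$$
\int_{\mathcal A}\{\hat p(\tilde Z)-p^*(\tilde Z)\}^2\le Ca^d\delta^2/k .
$$

On every line, $\tilde Z$ traverses $J$ with slope at most 2. Hence $\int_J(\hat p-p^*)^2\le C|J|\delta^2$.

On an interval or a box, the supremum of a polynomial of bounded degree is at most $C$ times its root mean square. The constant does not depend on the side lengths, by affine invariance. Therefore

$$
\sup_{[-3/4,3/4]}|\hat G_l-G_l|\le C\delta. \tag{S.10}
$$

*Step 3.* Let $\zeta=\alpha^{-1}(Z)$, so that $\mu_1=G_1(\zeta)$. On $\mathcal T_j$ we have $|\zeta|\le4\gamma$. The map $\alpha$ sends $[-5\gamma,5\gamma]$ into $[-7\gamma,7\gamma]$, so $\dot G_1\ge1/(2L)$ on $[-5\gamma,5\gamma]$.

A Taylor expansion of $\boldsymbol\beta$ gives a grid polynomial $p^*$ within $C\delta$ of $\zeta$ on the hull. For large $k$, it satisfies $|p^*|\le5\gamma=1/(4L)$ there, so it is a candidate. By (S.10), $|\hat G_1(p^*)-\mu_1|\le C\delta$. Conversely, the selected polynomial satisfies

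$$
|\hat p-\zeta|\le2L\{|\hat G_1(\hat p)-\mu_1|+C\delta\}.
$$

The hull has volume at most $Ca^d/k$ and contains the box $\mathcal T_j\cap\{u\in J\}$ of volume $a^d/k$. By Lemma 2 and (S.7), the root mean square of $\hat p-p^*$ on this box is at most $C\delta$. So is its supremum. With the convention $\beta_0=0$, we obtain

$$
\sup_u|\hat\zeta_j(u)-\alpha^{-1}\{\rho\beta_j(u)\}|\le C\delta,\qquad j=0,\dots,d .
$$

*Step 4.* Since $\beta_1(0)=1$, the quantities $\hat\zeta_0(0)$ and $\hat\lambda$ are within $C\delta$ of the intercept and slope of $\alpha^{-1}$. This gives $e_\beta\le C\delta$.

Next, $\alpha^{-1}(I)\subset[-0.6,0.6]$ and $G_l$ is Lipschitz. Hence (S.10) gives $\sup_I|\hat g_l-g_l|\le C\delta$.

Finally, for $\omega\in g(I)$ we have $|g(\hat z_\omega)-\omega|\le C\delta$. The function $V(\omega)+\omega^2$ is Lipschitz, so $e_V\le C\delta$. ∎

### S4. Proof of Theorem 3

The case $B=0$ is covered by the counting argument in Section S2, so we may assume $\kappa^3\le n$. Note also that $\kappa\ge\log n$.

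Use (S.1) with $t_0=0$ and $t\in\{0,1\}$. The ordering rule draws the mixture labels from their conditional law given the sample. It then moves the $m$ records of the first component to the front, keeping the relative order within each group. The later records have the same law for both values of $t$. For (S.2), it therefore suffices to bound the total variation distance between the two laws of $S_m$, for each fixed $m$.

As in Dagan and Shamir (2018), we cut the stream into blocks. Divide the first $m$ records into $N\le2\kappa^2$ blocks of lengths $m_j\le2n/\kappa^2$. Let $\Pi_j$ be the state after block $j$, and let $\Pi_0=S_0$. The likelihood ratio of block $j$ with respect to $\mathbb Q$ is

$$
\Lambda_j=\prod_i\{1+4\sigma_i\psi_\nu(\mathbf W_i)\}=1+4\sum_i\sigma_i\psi_\nu(\mathbf W_i)+\Delta_j .
$$

The density of $Z_\theta$ is bounded, so $v:=16E\psi_\nu^2\le C\epsilon^2\kappa/n$. In particular, $m_jv\le1$. Products of distinct sets of signs are orthogonal, and hence

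$$
E_{\mathbb Q}\Delta_j^2=(1+v)^{m_j}-1-m_jv\le(m_jv)^2\le C\epsilon^4/\kappa^2 .
$$

The states form a Markov chain. The likelihood ratio of $(\Pi_1,\dots,\Pi_j)$ is the $\mathbb Q$-martingale $\mathcal L_j=\prod_{i\le j}\lambda_i$, where $\lambda_j=E_{\mathbb Q}(\Lambda_j\mid\Pi_{j-1},\Pi_j)$. Let $\chi_\nu=\sum_jE_{\mathbb Q}(\lambda_j-1)^2$. Applying Lemma 1 to each block, conditionally on $\Pi_{j-1}$, gives

$$
E_\nu\chi_\nu\le C\epsilon^2B\Big(\frac{\kappa^3\log n}{n}+\frac{\kappa}{k^{d+1}}\Big)+C\epsilon^4\le C\epsilon^2(c+\epsilon^2).
$$

Let $\tau$ be the first $j$ with $\mathcal L_j>2$. Orthogonality of martingale increments gives $E_{\mathbb Q}(\mathcal L_{\tau\wedge N}-1)^2\le4\chi_\nu$. In particular, $\mathbb Q(\tau\le N)\le4\chi_\nu$. The total variation distance is thus at most

$$
E_{\mathbb Q}(1-\mathcal L_N)_+\le\mathbb Q(\tau\le N)+E_{\mathbb Q}|\mathcal L_{\tau\wedge N}-1|\le4\chi_\nu+2\sqrt{\chi_\nu}.
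$$

For small $\epsilon$, its average over $\nu$ is at most $1/2$. ∎

### S5. Proof of Theorem 4

*Part (a).* As before, we may assume that $k$ is large. For each $u$, choose an interval in $[0,1]$ of length $1/k$ that contains $u$. Let $K_u$ be the reproducing kernel at $u$ for polynomials of degree at most $r$ on that interval, extended by zero. Then $|K_u|\le Ck$.

For $t\in[1/\Gamma,\Gamma]$, use the first fold to compute

$$
\hat{\mathbf m}(t,u)=\frac1{n'}\sum_i\frac{\mathbf X_i\,1(\mathbf X_i\in t\mathcal B)\,K_u(U_i)\,Y_i}{t^{d+1}f(\mathbf W_i)},
$$

with summands rounded to multiples of $1/n$. Before rounding, its mean is $\int K_u(v)\mathbf m(t,v)\,dv=\mathbf m(t,u)+O(\delta)$. By Bernstein's inequality, its stochastic error is at most $C(k\log n/n)^{1/2}\le C\delta$ with probability at least $1-n^{-3}$.

Store $\hat{\mathbf m}(1,u)$ and $\hat{\mathbf m}(t,0)$ on equally spaced grids of $rk+1$ points. This takes $Ck\log n$ bits. Both target curves have bounded Hölder norm, so piecewise interpolation of degree $r$ recovers them uniformly to within $C\delta$.

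In (2.3), $\varphi(0)=0$, and (A3) gives $\dot\varphi\ge c$ on $[0,\Gamma\sqrt dL]$. Hence $\|\mathbf m(1,u)\|\ge c$, and we recover the direction of $\boldsymbol\beta(u)$ to within $C\delta$.

The function $t\mapsto\|\mathbf m(t,0)\|$ has slope at least $c$ on $[1/\Gamma,\Gamma]$. It equals $\|\mathbf m(1,u)\|$ at $t=\|\boldsymbol\beta(u)\|/\|\boldsymbol\beta(0)\|$, which lies in that interval. Minimizing the absolute difference of the estimated norms over $t$ therefore recovers this ratio to within $C\delta$. We thus obtain $\boldsymbol\beta(u)/\|\boldsymbol\beta(0)\|$. Dividing by its first coordinate at $u=0$ gives $e_\beta\le C\delta$.

In the second pass, put $\hat Z=\mathbf x'\hat{\boldsymbol\beta}(u)$, so that $|\hat Z-Z|\le C\delta$. Divide $I$ into $k$ equal intervals $J$. For each $\mathcal A=\{\hat Z\in J\}$, store the rounded sums of $Y^l\hat Z^j$, for $0\le l\le2$ and $0\le j\le2r$, over the second fold. This again takes $Ck\log n$ bits.

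On $\mathcal A$, the function $\mu_l$ is within $C\delta$ of a grid polynomial of degree at most $r$ in $\hat Z$. Fit such polynomials by least squares. Because $\hat\beta_1\ge1/(2L)$, we have $|\mathcal A|\le C/k$. The Bernstein argument of Lemma 2, with $\bar h=h$, gives

$$
\int_{\mathcal A}\{\hat p(\hat Z)-g_l(\hat Z)\}^2\le C\Big(\frac{\delta^2}k+\frac{\log n}n\Big)\le\frac{C\delta^2}k .
$$

For each $(x_2,\dots,x_d,u)\in[0,\rho]^d$, the index $\hat Z$ traverses $J$ with slope at most 2 as $x_1$ varies. Hence $\int_J(\hat p-g_l)^2\le C|J|\delta^2$. As in Step 2, $\sup_J|\hat p-g_l|\le C\delta$. Defining $\hat V$ as in Step 4 gives (3.2).

*Part (b).* By Section S3, the pilot is within $C/k$ of $\boldsymbol\beta$ with probability at least $1-1/(2n)$. On this event, the $O(k^2)$ cells of the second pass are adapted to $\boldsymbol\beta$, with a larger constant $C_0$. They are independent of the three folds used in that pass. The accuracy argument of Section S3 therefore gives (3.2). The storage is that of the first table plus $Ck^2\log n$ bits, and $M(\lceil k^{1/s}\rceil)\le Ck^{2+1/s}$. ∎
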